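\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{\mathbb E}

\begin{document}

\title{High-probability convergence of adaptive gradient methods for nonconvex stochastic optimization: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the high-probability stationarity theorem of Zhu and Huang for adaptive gradient methods under sub-Gaussian noise. In the metric of the preconditioner, the error in the descent inequality is a convex combination of two terms, and the weight is the normalized step size. The first term has exponential moment at most one, and the second is controlled directly by the noise hypothesis. Convexity of the exponential and one application of Markov's inequality then give the theorem. The constants are explicit, larger step sizes are allowed, and the gradients need not be bounded. The same computation covers the Polyak--{\L}ojasiewicz case and Adam under momentum alignment.
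\end{abstract}

\section{Introduction}\label{sec:intro}

A high-probability bound for a stochastic gradient method must control two errors in the descent inequality, one linear and one quadratic in the noise. In expectation, the first vanishes and the second is a variance. Along a single run both fluctuate, and the size of the first depends on the very gradients one wants to bound. Zhu and Huang~\cite{zhu2026} study this problem for methods with a predictable, uniformly conditioned preconditioner. Their main result, \cite[Theorem~3.1]{zhu2026}, bounds the smallest squared gradient norm in $N$ steps by
\[
O\bigl((1+\sigma^2)N^{-1/2}+(\sigma+\sigma^2)\log(1/\delta)/N\bigr)
\]
with probability at least $1-\delta$, where $\sigma$ is the noise level. The present note gives a simpler proof of this result.

Earlier proofs can be grouped by how they treat the two errors. One group bounds their sums separately and intersects the resulting events. This is the route of~\cite{zhu2026} and of Li and Orabona~\cite{li2020}. Zhu, Heath, and Mitra~\cite{batched2026} obtain a short analysis by batching, which changes the algorithm and puts a logarithm in the leading term.

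A second group exponentiates the one-step recursion itself, as Harvey et al.~\cite{harvey2019} did for strongly convex problems. The closest work, and the simplest earlier proof of the above rate known to us, is that of Liu et al.~\cite[Theorem~4.1]{liu2023} for unpreconditioned SGD. It already dispenses with bounded gradients. It uses a joint linear--quadratic exponential-moment lemma, subtracts a compensator from each weighted increment, and then chooses the weights so that the descent term absorbs the compensator. Fatkhullin and He~\cite{fatkhullin2024} extend the rate to mirror descent. For Polyak--{\L}ojasiewicz (PL) or strongly convex objectives, Madden et al.~\cite[Proposition~5]{madden2021} and Chen et al.~\cite[Lemma~1]{chen2025} separate the two errors by the Cauchy--Schwarz inequality, which again leaves a variance term to absorb. See Table~\ref{tab:proofs}.

\begin{table}[htbp]
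\caption{Treatment of the linear and quadratic errors. The settings differ between rows.}\label{tab:proofs}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Reference & Device & Remaining steps\\
\midrule
Zhu--Huang~\cite{zhu2026} & two Bernstein inequalities & union bound, absorption\\
Li--Orabona~\cite{li2020} & martingale and maximum bounds & union bound, absorption\\
Liu et al.~\cite{liu2023} & joint exponential-moment lemma & compensator, absorption\\
Madden et al.~\cite{madden2021}, Chen et al.~\cite{chen2025} & Cauchy--Schwarz & absorption\\
This note & convexity of the exponential & none\\
\bottomrule
\end{tabular}
\end{table}

We borrow the plan of the second group: bound a one-step exponential moment, iterate, and apply Markov's inequality. The note adds the following.
\begin{enumerate}
\item The descent inequality is written as a convex combination, so that it separates the two errors by itself. This removes the joint moment lemma, the compensator, and the absorption step. We have not seen this observation used before.
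\item This gives a complete proof of \cite[Theorem~3.1]{zhu2026} in a stronger form. The bound holds for the average squared gradient norm, needs no bound on the gradients, and has no term $\sigma\log(1/\delta)/N$.
\item The PL and Adam theorems of~\cite{zhu2026} follow in a few more lines.
\end{enumerate}

Section~\ref{sec:setup} contains the assumptions and two elementary lemmas, and Section~\ref{sec:adaptive} completes the proof of the main theorem. Sections~\ref{sec:pl} and~\ref{sec:adam} give the two extensions, and Section~\ref{sec:conclusion} concludes.

\section{Setting and assumptions}\label{sec:setup}

Consider a differentiable $f:\mathbb R^d\to\mathbb R$, a deterministic starting point $x_0$, and the iteration
\begin{equation}\label{eq:iteration}
x_{t+1}=x_t-\alpha D_t^{-1}g_t,\qquad g_t=\nabla f(x_t)+\xi_t,
\end{equation}
with step size $\alpha>0$. The iterate $x_t$ and the symmetric matrix $D_t$ are adapted to a filtration $(\mathcal F_t)$, and $\E_t$ denotes conditional expectation given $\mathcal F_t$. The example in~\cite{zhu2026} is $D_t=\operatorname{diag}(\sqrt{\hat v_t}+\varepsilon)$, where $\hat v_t$ is Adam's second-moment estimate formed from $g_0,\dots,g_{t-1}$.

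\subsection{Notation and descent decomposition}

The hypotheses are those of \cite[Theorem~3.1]{zhu2026}, with the condition $\|\nabla f(x_t)\|\le G_\infty$ omitted.

\begin{assumption}[Smoothness]\label{ass:smooth}
The gradient of $f$ is $L$-Lipschitz in the Euclidean norm, with $L>0$.
\end{assumption}

\begin{assumption}[Metric bounds]\label{ass:metric}
For fixed numbers $0<m\le M$ and every $t$, we have $mI\preceq D_t\preceq MI$ almost surely.
\end{assumption}

\begin{assumption}[Unbiased sub-Gaussian noise]\label{ass:noise}
For a fixed $\sigma>0$ and every $t$, we have $\E_t\xi_t=0$ and $\E_t\exp(\|\xi_t\|^2/\sigma^2)\le2$ almost surely.
\end{assumption}

\begin{assumption}[Bounded below]\label{ass:below}
The value $f^*=\inf f$ is finite.
\end{assumption}

Write $\langle v,w\rangle_t=\langle v,D_t^{-1}w\rangle$ and $\|v\|_t^2=\langle v,v\rangle_t$. By Assumption~\ref{ass:metric},
\begin{equation}\label{eq:metric}
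\frac{\|v\|^2}{M}\le\|v\|_t^2\le\frac{\|v\|^2}{m},
\qquad
\|D_t^{-1}v\|^2\le\frac{\|v\|_t^2}{m}.
\end{equation}
Throughout we use
\[
u_t=\nabla f(x_t),\qquad \Delta=f(x_0)-f^*,\qquad \eta=\frac{L\alpha}{m},\qquad
W_t=\frac2\alpha\bigl(f(x_{t+1})-f(x_t)\bigr)+\|u_t\|_t^2 .
\]

\begin{lemma}[Convex descent decomposition]\label{lem:descent}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:metric}, for any value of $\xi_t$,
\[
W_t\le(1-\eta)X_t+\eta Y_t,
\qquad\text{where}\quad
X_t=-2\langle u_t,\xi_t\rangle_t-\|u_t\|_t^2,\quad Y_t=\|\xi_t\|_t^2 .
\]
\end{lemma}

\begin{proof}
By smoothness, $f(x_{t+1})-f(x_t)\le-\alpha\langle u_t,g_t\rangle_t+\frac12L\alpha^2\|D_t^{-1}g_t\|^2$. With \eqref{eq:metric} and $g_t=u_t+\xi_t$, this becomes
\[
W_t\le\|u_t\|_t^2-2\langle u_t,g_t\rangle_t+\eta\|g_t\|_t^2=X_t+\eta(Y_t-X_t).\qedhere
\]
\end{proof}

For $D_t=I$ this is a regrouping of the usual descent inequality; see \cite{ghadimi2013} and \cite[Lemma~4.2]{liu2023}.

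\subsection{Concentration tool}

The next lemma is a textbook property of sub-Gaussian variables, and the Taylor-remainder argument is also standard. See~\cite[Chapter~2]{vershynin}, and~\cite{leskela2025} for the optimal constant. We include the proof so that nothing is left to a citation.

\begin{lemma}[Linear exponential moment]\label{lem:mgf}
If $\E_tz=0$, $\E_te^{\|z\|^2}\le2$, and $a$ is an $\mathcal F_t$-measurable vector, then $\E_te^{\langle a,z\rangle-\|a\|^2}\le1$.
\end{lemma}

\begin{proof}
We use $e^y-1-y\le y^2e^{|y|}$, then $|\langle a,z\rangle|\le\|a\|\|z\|\le\frac12(\|a\|^2+\|z\|^2)$, and finally $se^{s/2}\le2\sinh(s/2)e^{s/2}=e^s-1$ for $s\ge0$. These give
\[
e^{\langle a,z\rangle}-1-\langle a,z\rangle
\le\|a\|^2e^{\|a\|^2/2}\,\|z\|^2e^{\|z\|^2/2}
\le\bigl(e^{\|a\|^2}-1\bigr)\bigl(e^{\|z\|^2}-1\bigr).
\]
Multiply by $e^{-\|a\|^2}$, which makes every coefficient depending on $a$ bounded, and apply $\E_t$. The result is $\E_te^{\langle a,z\rangle-\|a\|^2}-e^{-\|a\|^2}\le1-e^{-\|a\|^2}$.
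\end{proof}

\section{High-probability convergence of adaptive gradient methods}\label{sec:adaptive}

\begin{theorem}[High-probability adaptive gradient]\label{thm:main}
Suppose Assumptions~\ref{ass:smooth}--\ref{ass:below} hold, and let $N\ge1$, $\delta\in(0,1)$, and $0<\alpha\le m/L$. With probability at least $1-\delta$, the iterates \eqref{eq:iteration} satisfy
\begin{equation}\label{eq:main}
\frac1N\sum_{t=0}^{N-1}\|\nabla f(x_t)\|^2
\le M\Bigl(\frac{2\Delta}{\alpha N}+\frac{L\alpha\sigma^2}{m^2}+\frac{4\sigma^2\log(1/\delta)}{mN}\Bigr).
\end{equation}
In particular, for $\alpha=\min\{m^2/(2LM),\,N^{-1/2}\}$, with the same probability,
\begin{equation}\label{eq:rate}
\min_{0\le t<N}\|\nabla f(x_t)\|^2
\le C\Bigl(\frac{1+\sigma^2}{\sqrt N}+\frac{\sigma^2\log(1/\delta)}{N}\Bigr),
\end{equation}
where $C=M\max\{2\Delta,\ 4LM\Delta/m^2,\ L/m^2,\ 4/m\}$.
\end{theorem}

\begin{proof}
Put $\lambda=m/(4\sigma^2)$, $z=\xi_t/\sigma$, and $a=-2\lambda\sigma D_t^{-1}u_t$. By \eqref{eq:metric} we have $\|a\|^2\le\lambda\|u_t\|_t^2$ and
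\begin{equation}\label{eq:endpoints}
\lambda X_t\le\langle a,z\rangle-\|a\|^2,\qquad \lambda Y_t\le\tfrac14\|z\|^2 .
\end{equation}
Thus $\E_te^{\lambda X_t}\le1$ by Lemma~\ref{lem:mgf}, and $\E_te^{\lambda Y_t}\le2^{1/4}\le\frac54$ by Jensen's inequality. Since $0<\eta\le1$, Lemma~\ref{lem:descent} and convexity of the exponential give
\begin{equation}\label{eq:onestep}
\E_te^{\lambda W_t}\le(1-\eta)\E_te^{\lambda X_t}+\eta\E_te^{\lambda Y_t}\le1+\frac\eta4\le e^{\eta/4}.
\end{equation}
Each $W_t$ is $\mathcal F_{t+1}$-measurable, so the tower property yields $\E\exp(\lambda\sum_{t<N}W_t)\le e^{N\eta/4}$. Hence, with probability at least $1-\delta$,
\[
\frac1M\sum_{t<N}\|u_t\|^2-\frac{2\Delta}{\alpha}
\le\sum_{t<N}W_t
\le\frac1\lambda\Bigl(\frac{N\eta}{4}+\log\frac1\delta\Bigr).
\]
The left inequality follows by telescoping, $f(x_N)\ge f^*$, and \eqref{eq:metric}. The right one is Markov's inequality. Substituting the values of $\lambda$ and $\eta$ gives \eqref{eq:main}.

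The particular step size satisfies $\alpha\le m/L$, $\alpha\le N^{-1/2}$, and $1/(\alpha N)\le\max\{1,2LM/m^2\}N^{-1/2}$. Since a minimum is at most an average, \eqref{eq:rate} follows.
\end{proof}

\begin{remark}[Relation to the original theorem]
The step size in \eqref{eq:rate} is the one in \cite[Theorem~3.1]{zhu2026}, and $C$ depends only on $L,m,M,\Delta$. As $\sigma^2\le\sigma+\sigma^2$, that theorem follows for all $N$, $\sigma$, and $\delta$. The argument also avoids a delicate point. The inner-product martingale lemma of~\cite{zhu2026} inserts random variance proxies into a tail bound whose proof treats them as deterministic. Here $\lambda$ is fixed in advance, and the random gradient enters only through a conditional expectation.
\end{remark}

\begin{remark}[Why nothing has to be absorbed]
The descent inequality supplies the gradient term $-(2-\eta)\|u_t\|_t^2$. One unit of it is placed in $W_t$. The remainder has the same factor $1-\eta$ as the linear error, and together they form the exponent in Lemma~\ref{lem:mgf}. The quadratic error has exactly the complementary factor $\eta$. The customary estimate $\|g_t\|^2\le2\|u_t\|^2+2\|\xi_t\|^2$ destroys this match.
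\end{remark}

\begin{remark}[Constants]
The shorter proof costs nothing in the constants. Liu et al.~\cite[Theorem~4.1]{liu2023} take $D_t=I$ and a noise parameter $s$ for which Assumption~\ref{ass:noise} holds with $\sigma^2=s^2/\log2$. For $\alpha=\min\{1/L,\sqrt{\Delta/(s^2LN)}\}$ they obtain
\[
\frac{2L\Delta}{N}+5s\sqrt{\frac{L\Delta}{N}}+\frac{12s^2\log(1/\delta)}{N}.
\]
Inequality \eqref{eq:main} gives the same expression with $2+1/\log2<3.5$ in place of $5$, and $4/\log2<5.8$ in place of $12$.
\end{remark}

\section{High-probability linear convergence under PL geometry}\label{sec:pl}

The estimate \eqref{eq:onestep} can also be fed into the exponential-moment recursion used in~\cite{harvey2019,madden2021,chen2025}.

\begin{theorem}[Linear convergence to a noise ball]\label{thm:pl}
Suppose Assumptions~\ref{ass:smooth}--\ref{ass:below} hold and $\frac12\|\nabla f(x_t)\|^2\ge\rho(f(x_t)-f^*)$ for some $\rho>0$ and all $t$. Let $0<\alpha\le\min\{m/L,M/\rho\}$. For each $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
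\[
f(x_N)-f^*\le\Bigl(1-\frac{\alpha\rho}{M}\Bigr)^N\Delta
+\frac{2\alpha\sigma^2}{m}\Bigl(\frac{LM}{4m\rho}+\log\frac1\delta\Bigr).
\]
\end{theorem}

\begin{proof}
Let $q=1-\alpha\rho/M\in[0,1)$ and $V_t=(2\lambda/\alpha)(f(x_t)-f^*)$, with $\lambda=m/(4\sigma^2)$ as before. The PL inequality and \eqref{eq:metric} give $V_{t+1}\le qV_t+\lambda W_t$. By \eqref{eq:onestep} and Jensen's inequality,
\[
\E e^{V_{t+1}}\le e^{\eta/4}\E e^{qV_t}\le e^{\eta/4}\bigl(\E e^{V_t}\bigr)^q .
\]
Therefore $\log\E e^{V_N}\le q^NV_0+\eta/(4(1-q))=q^NV_0+LM/(4m\rho)$. Apply Markov's inequality and multiply by $\alpha/(2\lambda)=2\alpha\sigma^2/m$.
\end{proof}

\begin{remark}
The step size in \cite[Theorem~5.1]{zhu2026} is at most $\min\{m^2/(4LM),M/(4\rho)\}$. For such steps the noise term above is at most $M\sigma^2(1+\log(1/\delta))/(2m\rho)$. This recovers that theorem with $\log(1/\delta)$ in place of $\log(N/\delta)$.
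\end{remark}

\section{High-probability Adam with momentum}\label{sec:adam}

For $\beta_1\in[0,1)$ and $\varpi_0=0$, the form of Adam~\cite{kingma2015} studied in~\cite{zhu2026} is
\begin{equation}\label{eq:adam}
\varpi_{t+1}=\beta_1\varpi_t+(1-\beta_1)g_t,\qquad
\hat\varpi_{t+1}=\frac{\varpi_{t+1}}{1-\beta_1^{t+1}},\qquad
x_{t+1}=x_t-\alpha D_t^{-1}\hat\varpi_{t+1}.
\end{equation}
Following that paper, write $\hat\varpi_{t+1}=A_t+p_t\xi_t$ with $p_t=(1-\beta_1)/(1-\beta_1^{t+1})\in(0,1]$, and impose its structural condition on $A_t$.

\begin{assumption}[Predictive momentum alignment]\label{ass:align}
For a fixed $\kappa\ge0$ and every $t$, we have $\|A_t-u_t\|\le\kappa\|u_t\|$ almost surely.
\end{assumption}

\begin{theorem}[High-probability Adam]\label{thm:adam}
Suppose Assumptions~\ref{ass:smooth}--\ref{ass:align} hold with $\kappa\le\frac14\sqrt{m/M}$, and let $0<\alpha\le m/L$. For each $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the iterates \eqref{eq:adam} satisfy \eqref{eq:main} with its right side multiplied by $4$.
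\end{theorem}

\begin{proof}
Let $b_t=A_t-u_t$, so that $\|b_t\|_t\le\frac14\|u_t\|_t$ by \eqref{eq:metric}. The update is \eqref{eq:iteration} with $b_t+p_t\xi_t$ in place of $\xi_t$. Let $X_t',Y_t'$ be the quantities of Lemma~\ref{lem:descent} formed with $p_t\xi_t$ alone. That lemma gives
\[
W_t\le(1-\eta)\bigl(X_t'-2\langle u_t,b_t\rangle_t\bigr)+\eta\bigl(2Y_t'+2\|b_t\|_t^2\bigr)
\le(1-\eta)X_t'+2\eta Y_t'+\tfrac12\|u_t\|_t^2 .
\]
The noise $p_t\xi_t$ satisfies Assumption~\ref{ass:noise}. Using \eqref{eq:endpoints} with $z=p_t\xi_t/\sigma$, we get $\E_te^{\lambda X_t'}\le1$ and $\E_te^{2\lambda Y_t'}\le\sqrt2\le\frac32$. By convexity, $W_t'=W_t-\frac12\|u_t\|_t^2$ satisfies $\E_te^{\lambda W_t'}\le e^{\eta/2}$. Telescoping, the tower property, and Markov's inequality now give, with probability at least $1-\delta$,
\[
\frac1{2M}\sum_{t<N}\|u_t\|^2-\frac{2\Delta}{\alpha}
\le\sum_{t<N}W_t'
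\le\frac1\lambda\Bigl(\frac{N\eta}{2}+\log\frac1\delta\Bigr).
\]
Multiplying by $2M/N$ and rearranging proves the claim.
\end{proof}

\begin{remark}
In \cite[Theorem~7.1]{zhu2026} one has $\kappa\le m/(4M)\le\frac14\sqrt{m/M}$ and
\[
\alpha=\min\Bigl\{\frac{m^2}{4LM(1+\kappa)^2},\frac1{\sqrt N}\Bigr\}\le\frac mL .
\]
That theorem therefore follows from Theorem~\ref{thm:adam} in the same way that \eqref{eq:rate} follows from \eqref{eq:main}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The main theorem of Zhu and Huang follows from a regrouping of the descent inequality, an elementary exponential-moment bound, and Markov's inequality. The proof removes the bounded-gradient hypothesis from their adaptive gradient and Adam theorems, a question raised in their conclusion. The metric bounds and, for Adam, the alignment condition remain hypotheses, as they are in~\cite{zhu2026}. The proximal and clipped variants in that paper are not treated here.

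\begin{thebibliography}{99}

\bibitem{chen2025}
Chen, K., Feng, Y., Wang, T.: Revisiting stochastic gradient descent for strongly convex objectives: tight uniform-in-time bounds. arXiv:2508.20823 (2025)

\bibitem{fatkhullin2024}
Fatkhullin, I., He, N.: Taming nonconvex stochastic mirror descent with general Bregman divergence. In: AISTATS, PMLR 238 (2024). arXiv:2402.17722

\bibitem{ghadimi2013}
Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23(4), 2341--2368 (2013)

\bibitem{harvey2019}
Harvey, N.J.A., Liaw, C., Plan, Y., Randhawa, S.: Tight analyses for non-smooth stochastic gradient descent. In: COLT (2019). arXiv:1812.05217

\bibitem{kingma2015}
Kingma, D.P., Ba, J.: Adam: a method for stochastic optimization. In: ICLR (2015)

\bibitem{leskela2025}
Leskel\"a, L., Zhukov, M.: Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter. arXiv:2507.05928 (2025)

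\bibitem{li2020}
Li, X., Orabona, F.: A high probability analysis of adaptive SGD with momentum. arXiv:2007.14294 (2020)

\bibitem{liu2023}
Liu, Z., Nguyen, T.D., Nguyen, T.H., Ene, A., Nguyen, H.L.: High probability convergence of stochastic gradient methods. In: ICML (2023). Numbering as in arXiv:2302.14843

\bibitem{madden2021}
Madden, L., Dall'Anese, E., Becker, S.: High-probability convergence bounds for non-convex stochastic gradient descent. arXiv:2006.05610, version of November 2021

\bibitem{vershynin}
Vershynin, R.: High-Dimensional Probability: An Introduction with Applications in Data Science, 2nd edn. Cambridge University Press

\bibitem{batched2026}
Zhu, F., Heath, R.W., Jr., Mitra, A.: High-probability convergence of SGD via batched updates. arXiv:2609.12765 (2026)

\bibitem{zhu2026}
Zhu, X., Huang, Z.: High-probability convergence of adaptive, proximal, and clipped Adam-type methods for nonconvex stochastic optimization. arXiv:2611.17736 (2026)

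\end{thebibliography}

\end{document}
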